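\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,microtype}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\numberwithin{equation}{section}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\title{Quantum matrix scaling and matrix balancing\\ without estimating marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix scaling and matrix balancing ask for diagonal rescalings that give a non-negative matrix prescribed, respectively equal, row and column sums. Van Apeldoorn, Gribling, Li, Nieuwboer, Walter and de Wolf showed that for an $n\times n$ matrix with $m$ non-zero entries, a quantum computer solves both problems to $\ell_1$-error $\eps$ in time $\Ot(\sqrt{mn}/\eps^4)$. Their proof runs the Sinkhorn and Osborne algorithms on estimated sums and tracks the resulting errors.

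We give a simpler proof in which no sum is estimated. In each iteration, every row and column tosses one biased coin and multiplies or divides its scaling factor by a fixed number. A coin toss costs one call to quantum minimum finding, our only quantum ingredient. The analysis concerns an exact random walk on a grid, and rests on the inequality $e^u\le1+u+u^2$ and linearity of expectation.

The same walk also gives their relative-entropy guarantee and their $\Ot(n^{1.5}/\eps^3)$ bound for entrywise-positive matrices.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Matrix scaling and matrix balancing}

Let $\mat A$ be a non-negative $n\times n$ matrix with $m$ non-zero entries. Its row and column sums are called its \emph{marginals}. In \emph{matrix scaling} one looks for positive diagonal matrices $\mat X,\mat Y$ such that the marginals of $\mat{XAY}$ are close to given vectors $\vec r,\vec c$. In \emph{matrix balancing} one takes $\mat Y=\mat X^{-1}$ and wants the row sums to be close to the column sums. These problems arise in preconditioning, statistics and optimal transport; see~\cite{idel} for a survey of scaling.

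\subsection{Known algorithms}

Sinkhorn's algorithm for scaling and Osborne's algorithm for balancing repeatedly compute marginals and correct them. They reach $\ell_1$-error $\eps$ in classical time $\Ot(m/\eps^2)$~\cite{ck,ap,source}.

The first quantum speed-up is due to van Apeldoorn et al.~\cite{source}. They approximate each marginal by finding its largest term, computing the ratios of the other terms to it, and summing the ratios by amplitude estimation. Their proof follows the errors through this subroutine and then through the iteration. It also needs a bound on the growth of the scaling vectors, a second quantum subroutine to decide when to stop, and a version of Pinsker's inequality for unnormalized vectors. Balancing is handled by a separate algorithm.

The later treatments that we know of all keep the estimation of marginals. Gribling and Nieuwboer~\cite{gn} use it in a second-order method, and van Apeldoorn, Gribling and Nieuwboer~\cite{agn} speed it up; see also the thesis~\cite{thesis}. Augustino et al.~\cite{mot} apply it to tensors and analyze the noisy iteration by a drift argument. Table~\ref{tab} lists the bounds for matrix scaling.

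\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|}
\hline
& Time & Reference and quantum tools\\
\hline
General & $\Ot(\sqrt{mn}/\eps^4)$ & \cite{source}: maximum finding, amplitude estimation\\
& $\Ot(\sqrt{mn}/\eps^3)$ & the same, with the faster summation of \cite{agn}\\
& $\Ot(\sqrt{mn}/\eps^4)$ & \textbf{Theorem~\ref{thm:scaling}: minimum finding}\\
\hline
Entrywise & $\Ot(n^{1.5}/\eps^3)$ & \cite{source}: maximum finding, amplitude estimation\\
positive & $\Ot(n^{1.5}/\eps)$ & \cite{gn,agn}: faster summation, graph sparsification\\
& $\Ot(n^{1.5}/\eps^3)$ & \textbf{Theorem~\ref{thm:positive}: minimum finding}\\
\hline
\end{tabular}
\caption{Quantum algorithms for scaling to $\ell_1$-error $\eps$.}\label{tab}
\end{table}

\subsection{Our contribution: one coin toss per marginal}

We give a new proof of the main result of~\cite{source}, in the same model and under the same assumptions.
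\begin{quote}
\textbf{Scaling:} An asymptotically scalable matrix can be scaled to arbitrary positive marginals in quantum time $\Ot(\sqrt{mn}/\eps^2)$ for relative entropy $\eps$, and $\Ot(\sqrt{mn}/\eps^4)$ for $\ell_1$-error $\eps$. For entrywise-positive matrices these bounds become $\Ot(n^{1.5}/\eps^{1.5})$ and $\Ot(n^{1.5}/\eps^3)$.\\[0.3em]
\textbf{Balancing:} A balancing with $\ell_1$-error $\eps$ can be found in quantum time $\Ot(\sqrt{mn}/\eps^4)$.
\end{quote}
The aim is simplicity. We do not recover the later improvements in $\eps$, and we do not revisit the separate lower bound of~\cite{source}.

Here is the idea. Suppose a row has target $p$ and current sum $q$. Toss a coin with odds $p:q$, and multiply the row by $e^{\eta}$ on heads and by $e^{-\eta}$ on tails. We can toss this coin without knowing $q$: give the target and each entry of the row an exponential clock with the corresponding rate, and see whether the target's clock rings first. That is a minimum-finding problem.

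To first order in $\eta$, the toss lowers the usual convex potential by $\eta(p-q)^2/(p+q)$ in expectation. By Cauchy--Schwarz, the sum of these terms controls the $\ell_1$-error. Correlations between coins do not affect this expectation, so all rows and columns can share one table of $2n$ random numbers. Thus we never need to generate randomness for each of the $m$ entries.

The iterates lie on the grid $\eta\mathbb Z^{2n}$ and move one step at a time, so they are stored exactly and their size is bounded automatically. Rounding matters only when two clocks nearly tie, and one union bound disposes of that event. There is no amplitude estimation, evaluation of exponentials, stopping test or Pinsker inequality, and one algorithm solves both problems.

Several ingredients are borrowed. The potentials are the standard ones, also used in~\cite{source}, and returning a random iterate follows~\cite[Sec.~5]{source}. Fixed multiplicative steps up or down appear in the proportional allocation algorithm~\cite{azm}, where the direction is determined from exact sums. Our walk is a form of stochastic sign descent~\cite{sign}, with the odds of Barker's acceptance rule~\cite{barker}. Sampling in place of summing is familiar from algorithms for zero-sum games~\cite{gk,ag}, and a different stochastic variant of Sinkhorn's algorithm appears in~\cite{bm}. The race of clocks is the Gumbel-max trick, which Holbrook~\cite{holbrook} combined with quantum minimum finding. Sharing clocks between many sets is an idea used by Cohen~\cite{cohen}. What we add is the observation that one such race per marginal suffices for the running times of~\cite{source}, together with the analysis below.

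\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the problems and the model. Section~\ref{sec:scaling} defines the walk and analyzes it for scaling, and Section~\ref{sec:coins} implements it on a quantum computer. Section~\ref{sec:balancing} treats balancing, and Appendix~\ref{sec:positive} treats entrywise-positive matrices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

For a non-negative matrix $\mat B$, let $\vec r(\mat B)$ and $\vec c(\mat B)$ be its vectors of row and column sums, and let $\norm{\mat B}_1$ be the sum of its entries. For $\vec x,\vec y\in\R^n$ put $\mat A(\vec x,\vec y)=(A_{ij}e^{x_i+y_j})_{i,j\in[n]}$. A \emph{power of two} may have a negative exponent. The notation $\Ot$ hides factors polynomial in $\log(n/\eps)$ and in the bit size of an input number.

\subsection{Distance measures}

The \emph{relative entropy} and the \emph{triangular discrimination} of entrywise-positive vectors $\vec p,\vec q$ are
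\[
D(\vec p\Vert\vec q)=\sum_\ell\Bigl(q_\ell-p_\ell+p_\ell\ln\frac{p_\ell}{q_\ell}\Bigr),
\qquad
\Delta(\vec p,\vec q)=\sum_\ell\frac{(p_\ell-q_\ell)^2}{p_\ell+q_\ell}.
\]
All summands are non-negative. Comparisons of the following kind are standard; see~\cite{topsoe}.

\begin{lem}\label{lem:dist}
Write $\Delta=\Delta(\vec p,\vec q)$. Then:
\begin{enumerate}
\item[(i)] $\norm{\vec p-\vec q}_1^2\le\Delta\,\norm{\vec p+\vec q}_1$.
\item[(ii)] $\norm{\vec p+\vec q}_1\le\Delta+4\norm{\vec p}_1$.
\item[(iii)] If $R\ge0$ and $q_\ell\ge e^{-R}p_\ell$ for all $\ell$, then $D(\vec p\Vert\vec q)\le2(1+R)\Delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is Cauchy--Schwarz, and (ii) follows from $p+q=\frac{(p-q)^2}{p+q}+\frac{4pq}{p+q}$.

For (iii), put $u=q_\ell/p_\ell$ and $h=\ln(1/u)\le R$. We need $u-1+h\le2(1+R)(u-1)^2/(u+1)$. Note that $h\le 1/u-1$. If $u\ge1$, this gives $u-1+h\le(u-1)^2/u$, which suffices. If $u<1$, rewrite it as $h\le(1-u)(1+h)$ and apply it twice to get $u-1+h\le(1-u)h\le(1-u)^2(1+R)$.
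\end{proof}

\subsection{Matrix scaling and balancing}\label{sec:problems}

Both problems ask for a point $\vec z\in\R^d$ at which two positive vectors $\vec p(\vec z),\vec q(\vec z)\in\R^d$ are close.

For scaling, we are given targets $\vec r,\vec c\in(0,1]^n$ with $\norm{\vec r}_1=\norm{\vec c}_1=1$, and we set
\begin{equation}\label{eq:scaling}
d=2n,\quad \vec z=(\vec x,\vec y),\quad \mat B=\mat A(\vec x,\vec y),\quad
\vec p=(\vec r,\vec c),\quad \vec q=(\vec r(\mat B),\vec c(\mat B)).
\end{equation}
We call $\vec z$ an \emph{$\eps$-$\ell_1$-scaling} if $\norm{\vec p-\vec q}_1\le\eps$, and an \emph{$\eps$-relative-entropy-scaling} if $D(\vec p\Vert\vec q)\le\eps$. These conditions bound the sum of the row and column errors, so they imply the separate bounds required in~\cite{source}. The matrix is \emph{asymptotically scalable} if $\eps$-$\ell_1$-scalings exist for all $\eps>0$.

For balancing, we set
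\begin{equation}\label{eq:balancing}
d=n,\quad \mat B=\mat A(\vec z,-\vec z),\quad \vec p=\vec c(\mat B),\quad \vec q=\vec r(\mat B),
\end{equation}
and call $\vec z$ an \emph{$\eps$-$\ell_1$-balancing} if $\norm{\vec p-\vec q}_1\le\eps\norm{\mat B}_1$.

\paragraph{Assumptions on the instances.}
As in~\cite{source}, $\mat A$ has no zero row or column, $\norm{\mat A}_1\le1$, and the input numbers are rationals of $\operatorname{polylog}(n)$ bits. Let $L\ge1$ be the bit size, rounded up to a power of two. Then every non-zero entry of $\mat A,\vec r,\vec c$ is at least $e^{-L}$.

\subsection{Data structure and computational model}

We use the model of~\cite{source}. Each row and each column has a list, of known length, of its potentially non-zero entries. There are $m\ge n$ such entries in the matrix. Quantum oracles return the position and value of the $k$-th entry of a list. A classical computer runs quantum circuits and writes to a memory that these circuits can read in superposition (QCRAM). Time is the total number of classical steps, gates, oracle queries and memory queries.

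The implementation relies on two standard facts.
\begin{itemize}
\item \emph{Minimum finding}~\cite{dh}. Given a reversible circuit that computes a list of $M$ numbers of $b$ bits, one can find the index of a smallest number with probability at least $1-\theta$. In the worst case this takes $O(\sqrt M\log(1/\theta))$ calls to the circuit and $\sqrt M\operatorname{poly}(b,\log(M/\theta))$ other operations.
\item \emph{Logarithms}~\cite{bz}. The logarithm of a positive $b$-bit rational can be computed to additive error $\theta$ in deterministic time $\operatorname{poly}(b,\log(1/\theta))$.
\end{itemize}

\section{Coin-tossing algorithm for matrix scaling}\label{sec:scaling}

Algorithm~\ref{alg} describes the walk. The signs within an iteration may be correlated in any way; Section~\ref{sec:coins} will choose a convenient joint distribution.

\begin{algorithm}[ht]
\caption{Coin-tossing walk}\label{alg}
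\Input{An instance of \eqref{eq:scaling} or \eqref{eq:balancing}, and a power of two $\eta\le1/4$}
\Output{A point of $\eta\mathbb Z^d$}
$T\leftarrow L/\eta^2$ and $\vec z^{(0)}\leftarrow\vec 0$\;
\For{$t\leftarrow0,1,\dots,T-1$}{
using fresh randomness, draw $\vec s\in\{\pm1\}^d$ with
$\Pr[s_\ell=+1]=\dfrac{p_\ell(\vec z^{(t)})}{p_\ell(\vec z^{(t)})+q_\ell(\vec z^{(t)})}$ for all $\ell$\;
$\vec z^{(t+1)}\leftarrow\vec z^{(t)}+\eta\vec s$\;
}
\Return{$\vec z^{(\tau)}$ for an independent uniform $\tau\in\{0,\dots,T-1\}$}\;
\end{algorithm}

Given the current point, $\Exp[s_\ell]=(p_\ell-q_\ell)/(p_\ell+q_\ell)$. This yields the identity that drives the analysis:
\begin{equation}\label{eq:key}
\Exp\,\ip{\vec q-\vec p}{\vec s}=-\Delta(\vec p,\vec q).
\end{equation}
We use it to prove the following theorem, which is \cite[Thm.~3.1 and Cor.~3.9]{source}.

\begin{thm}\label{thm:scaling}
Let $\mat A,\vec r,\vec c$ be as in Section~\ref{sec:problems}, with $\mat A$ asymptotically scalable, and let $\eps\in(0,1]$. With probability at least $2/3$, a quantum algorithm finds an $\eps$-relative-entropy-scaling in time $\Ot(\sqrt{mn}/\eps^2)$. With the same success probability, it finds an $\eps$-$\ell_1$-scaling in time $\Ot(\sqrt{mn}/\eps^4)$.
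\end{thm}

\subsection{Potential argument}

In the notation of \eqref{eq:scaling}, consider the convex function
\[
f(\vec z)=\norm{\mat B}_1-\ip{\vec p}{\vec z},
\]
whose gradient is $\vec q-\vec p$. We bound its total decrease by comparison with a matrix that has the target marginals, in the spirit of~\cite{ck}.

\begin{lem}[Potential gap]\label{lem:gap}
If $\mat A$ is asymptotically scalable, then $f(\vec 0)-f(\vec z)\le L$ for all $\vec z$.
\end{lem}
\begin{proof}
A sequence of scaled matrices whose error tends to zero is bounded, so it has a limit point $\mat P$. This matrix has marginals $\vec r,\vec c$ and vanishes wherever $\mat A$ does. Since $P_{ij}\le1$, we have $A_{ij}\ge e^{-L}P_{ij}$. Using $e^u\ge1+u$,
\[
f(\vec z)\ge\sum_{i,j}P_{ij}\bigl(e^{x_i+y_j-L}-x_i-y_j\bigr)\ge\sum_{i,j}P_{ij}(1-L)=1-L.
\]
Finally, $f(\vec 0)=\norm{\mat A}_1\le1$.
\end{proof}

\begin{lem}[Progress]\label{lem:step}
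One iteration from any point $\vec z$ satisfies
\[
\Exp\,f(\vec z+\eta\vec s)\le f(\vec z)-\frac\eta2\,\Delta(\vec p,\vec q)+12\eta^2.
\]
\end{lem}
\begin{proof}
The entry $B_{ij}$ is multiplied by $e^u$, where $u=\eta(s_i+s_{n+j})$. As $|u|\le2\eta\le1$, we have $e^u\le1+u+u^2\le1+u+4\eta^2$. Summing over the entries gives
\[
f(\vec z+\eta\vec s)-f(\vec z)\le\eta\ip{\vec q-\vec p}{\vec s}+4\eta^2\norm{\mat B}_1.
\]
The first term has mean $-\eta\Delta$ by \eqref{eq:key}. Lemma~\ref{lem:dist}(ii) reads $2+2\norm{\mat B}_1\le\Delta+8$, so the second term is at most $2\eta^2\Delta+12\eta^2\le\eta\Delta/2+12\eta^2$.
\end{proof}

These two lemmas are enough for $\ell_1$-scaling. For relative entropy we also need that no marginal becomes extremely small. This holds because a row that steps up cannot lose mass, whatever the columns do. Put
\[
R=L+\lceil\log_2(40nT)\rceil.
\]

\begin{lem}[Bounding the marginals]\label{lem:marginals}
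With probability at least $9/10$, we have $e^{-R}\le q_\ell(\vec z^{(t)})\le e^R$ for all $\ell\in[2n]$ and all $t\le T$.
\end{lem}
\begin{proof}
Initially $q_\ell\in[e^{-L},1]$. An iteration multiplies each term of $q_\ell$ by $1$ or $e^{2\eta s_\ell}$. Hence $q_\ell$ can move only in the direction of $s_\ell$, and by a factor of at most $e^{2\eta}<2$.

Let $K=e^R/2$. To leave $[e^{-R},e^R]$, the marginal must therefore receive the sign $-1$ while $q_\ell<1/K$, or the sign $+1$ while $q_\ell>K$. Since $p_\ell\in[e^{-L},1]$, a given toss does this with probability at most $e^L/K\le1/(20nT)$. There are $2nT$ tosses.
\end{proof}

\begin{prp}\label{prp:walk}
Let $\mat A$ be asymptotically scalable and let $C=260$. With probability at least $4/5$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:good}
\Delta(\vec p,\vec q)\le C\eta\qquad\text{and}\qquad D(\vec p\Vert\vec q)\le2C(1+R)\eta.
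\end{equation}
\end{prp}
\begin{proof}
Write $\Delta_t=\Delta(\vec p,\vec q(\vec z^{(t)}))$. Summing Lemma~\ref{lem:step} over $t$ and applying Lemma~\ref{lem:gap} gives
\[
\frac\eta2\sum_{t=0}^{T-1}\Exp\,\Delta_t\le L+12\eta^2T=13\eta^2T.
\]
So $\Exp\,\Delta_\tau\le26\eta$, and by Markov's inequality the first bound fails with probability at most $1/10$. On the event of Lemma~\ref{lem:marginals}, the second bound follows from the first by Lemma~\ref{lem:dist}(iii).
\end{proof}

\subsection{Time complexity}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
Draw $\tau$ and run the walk for $\tau$ iterations using Proposition~\ref{prp:coins} below. This takes time $\Ot(\sqrt{mn}/\eta^2)$, and the result satisfies \eqref{eq:good} with probability at least $4/5-1/10>2/3$.

For relative entropy, take the largest power of two $\eta\le1/4$ with $2C(1+R)\eta\le\eps$. Since $R=O(L+\log(n/\eta))$, we have $1/\eta=\Ot(1/\eps)$.

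For $\ell_1$-error, take the largest power of two $\eta$ with $9C\eta\le\eps^2$. Then $1/\eta=O(1/\eps^2)$, and parts (i) and (ii) of Lemma~\ref{lem:dist} give $\norm{\vec p-\vec q}_1^2\le\Delta(\Delta+8)\le\eps^2$.
\end{proof}

\section{Quantum implementation of the coin tosses}\label{sec:coins}

In both \eqref{eq:scaling} and \eqref{eq:balancing}, each of $p_\ell$ and $q_\ell$ is a sum of terms $ae^v$. Here $a$ is an input number, and $v$ is zero or the sum or difference of two coordinates of $\vec z$. For a fixed $\ell$, list the terms of $p_\ell$ followed by those of $q_\ell$ as $w_1,\dots,w_{m_\ell}$. We have $m_\ell\le2n$ and $\sum_\ell m_\ell\le2m+2n\le4m$.

In each iteration, draw independent uniform numbers $U_1,\dots,U_{2n}\in(0,1)$, to be shared by all $\ell$. Give the $k$-th term the \emph{key}
\[
\kappa_k=\ln\ln(1/U_k)-\ln w_k,
\]
with $\kappa_k=+\infty$ if $w_k=0$. Let $\kappa^+$ and $\kappa^-$ be the smallest keys among the terms of $p_\ell$ and of $q_\ell$, respectively. Set $s_\ell=+1$ if $\kappa^+<\kappa^-$, and $s_\ell=-1$ otherwise.

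\begin{lem}\label{lem:race}
We have $\Pr[s_\ell=+1]=p_\ell/(p_\ell+q_\ell)$, and $\Pr[\,|\kappa^+-\kappa^-|\le2\theta\,]\le\theta$ for all $\theta>0$.
\end{lem}
\begin{proof}
For $u\ge0$ we have $\Pr[e^{\kappa_k}>u]=e^{-w_ku}$. Taking products shows that $e^{\kappa^+}$ and $e^{\kappa^-}$ are exponentially distributed with rates $p_\ell$ and $q_\ell$. They are independent, since they involve disjoint sets of the $U_k$. Hence, for $\lambda\in\R$,
\[
H(\lambda):=\Pr[\kappa^+-\kappa^-<\lambda]
=\int_0^\infty p_\ell e^{-p_\ell u}\exp(-q_\ell e^{-\lambda}u)\,du
=\frac{p_\ell}{p_\ell+q_\ell e^{-\lambda}}.
\]
The first claim is the case $\lambda=0$. The second follows from $H'=H(1-H)\le1/4$.
\end{proof}

These signs are therefore valid for Algorithm~\ref{alg}. We now compute them with finitely many bits.

\begin{prp}\label{prp:coins}
Given $\tau\le T$, a quantum algorithm samples $\vec z^{(\tau)}$ to within total variation distance $1/10$, in worst-case time $(\tau+1)\sqrt{mn}\cdot\operatorname{poly}(L,\log(nT))$.
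\end{prp}
\begin{proof}
Let $\theta$ be the largest power of two with $\theta\le1/(80nT)$. Keep $\vec z/\eta$ in QCRAM; its entries are integers of absolute value at most $T$.

Each iteration starts by writing a table of the $2n$ numbers $\ln\ln(1/U_k)$ to QCRAM. On $[\theta,1-\theta]$, the derivative of $\ln\ln(1/u)$ has absolute value $1/(u\ln(1/u))\le1/(u(1-u))\le2/\theta$. So if $U_k$ lies in this interval, its first $O(\log(1/\theta))$ bits suffice to compute the table entry to within $\theta/2$. We draw only these bits, and store $0$ if the truncated number is outside the interval.

For a term $w_k=ae^v$ with $a>0$ we have $\ln w_k=\ln a+v$, where $v$ is known exactly. Thus a deterministic computation, which we make reversible, returns $\kappa_k$ to within $\theta$ using $O(1)$ queries and $\operatorname{poly}(L,\log(nT))$ gates. It returns $+\infty$ if $a=0$. For each $\ell$, apply minimum finding to these rounded keys, and take $s_\ell=+1$ exactly when the returned term belongs to $p_\ell$. Up to a factor $\operatorname{poly}(L,\log(nT))$, the cost of the iteration is
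\[
n+\sum_{\ell=1}^d\sqrt{m_\ell}\le n+\sqrt{2n\cdot4m}=O(\sqrt{mn}).
\]

Couple this algorithm with the exact walk by using the same $U_k$. From a common point, the two take the same step unless one of the following happens:
\begin{itemize}
\item some $U_k$ lies outside $[\theta,1-\theta]$, which has probability at most $4n\theta$;
\item $|\kappa^+-\kappa^-|\le2\theta$ for some $\ell$, which has probability at most $2n\theta$ by Lemma~\ref{lem:race};
\item some call to minimum finding fails, which has probability at most $2n\theta$.
\end{itemize}
So the two trajectories coincide except with probability at most $8nT\theta\le1/10$.
\end{proof}

For scaling, $p_\ell$ has a single term. One only has to decide whether some other key is smaller than its key, so a plain Grover search would do in place of minimum finding.

\section{Coin-tossing algorithm for matrix balancing}\label{sec:balancing}

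Running Algorithm~\ref{alg} on \eqref{eq:balancing} gives \cite[Thm.~6.5]{source}. The normalization $\norm{\mat A}_1\le1$ is harmless here, since dividing a matrix with entries in $[0,1]$ by $m$ does not change its balancings.

\begin{thm}\label{thm:balancing}
Let $\mat A$ be as in Section~\ref{sec:problems} and let $\eps\in(0,1]$. With probability at least $2/3$, a quantum algorithm finds an $\eps$-$\ell_1$-balancing in worst-case time $\Ot(\sqrt{mn}/\eps^4)$.
\end{thm}
\begin{proof}
As in~\cite{ap,source}, use the potential $F(\vec z)=\ln\norm{\mat B}_1$, so that $F(\vec 0)\le0$. Since $\mat A$ has no zero row, the directed graph with edges $\{(i,j):A_{ij}>0\}$ contains a cycle, possibly a loop. Some edge of this cycle has $z_i\ge z_j$, and hence $B_{ij}\ge e^{-L}$. Thus $F(\vec z)\ge-L$ for all $\vec z$.

An iteration multiplies $B_{ij}$ by $e^{\eta(s_i-s_j)}\le1+\eta(s_i-s_j)+4\eta^2$. Summing over the entries and using $\ln(1+u)\le u$ gives
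\[
F(\vec z+\eta\vec s)-F(\vec z)\le\eta\,\frac{\ip{\vec q-\vec p}{\vec s}}{\norm{\mat B}_1}+4\eta^2.
\]
Let $\beta(\vec z)=\norm{\vec p-\vec q}_1/\norm{\mat B}_1$. Since $\norm{\vec p+\vec q}_1=2\norm{\mat B}_1$, identity \eqref{eq:key} and Lemma~\ref{lem:dist}(i) bound the mean of the right-hand side by $-\eta\beta(\vec z)^2/2+4\eta^2$. Summing over $t$,
\[
\frac\eta2\sum_{t=0}^{T-1}\Exp\bigl[\beta(\vec z^{(t)})^2\bigr]\le L+4\eta^2T=5\eta^2T,
\]
so $\Exp[\beta(\vec z^{(\tau)})^2]\le10\eta$. Take the largest power of two $\eta\le\eps^2/100$. By Markov's inequality, $\beta(\vec z^{(\tau)})\le\eps$ with probability at least $9/10$. As $T=O(L/\eps^4)$, Proposition~\ref{prp:coins} completes the proof.
\end{proof}

\appendix

\section{Improved analysis for entrywise-positive matrices}\label{sec:positive}

If $\mat A$ has no zero entries, the walk can be stopped earlier. As in~\cite{klrs} and~\cite[App.~C]{source}, the reason is that the remaining potential gap is bounded by a multiple of the current error.

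We keep the notation of Section~\ref{sec:scaling}. By Sinkhorn's theorem~\cite{sinkhorn}, an entrywise-positive matrix can be scaled exactly to any positive row and column sums with equal totals. Let $\vec z^*$ be an exact scaling. The gradient of $f$ vanishes there, so $f^*=f(\vec z^*)$ is the minimum of $f$.

\begin{lem}\label{lem:adaptive}
Let $\mat A$ be entrywise positive. If all entries of $\vec q=\vec q(\vec z)$ lie in $[e^{-R},e^R]$, then
\[
f(\vec z)-f^*\le6R\,\norm{\vec p-\vec q}_1\le\frac{6R}{\sqrt\eta}\bigl(\Delta(\vec p,\vec q)+4\eta\bigr).
\]
\end{lem}
\begin{proof}
Adding a constant to all $x_i$ and subtracting it from all $y_j$ changes neither $\mat B$ nor $f$. So assume $\max_jy_j=0$. Then $\sum_jA_{ij}e^{y_j}\in[e^{-L},1]$, and the bounds on the row sums give $|x_i|\le R+L\le2R$. The column sums then give $e^{-R}\le e^{y_j+2R}$, so $\norm{\vec z}_\infty\le3R$. The same argument applies to $\vec z^*$, whose marginals lie in $[e^{-L},1]$. By convexity,
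\[
f(\vec z)-f^*\le\ip{\vec q-\vec p}{\vec z-\vec z^*}\le6R\,\norm{\vec p-\vec q}_1.
\]
Finally, Lemma~\ref{lem:dist} and the arithmetic-geometric mean inequality give
\[
\norm{\vec p-\vec q}_1\le\sqrt{\Delta(\Delta+8)}\le\frac{\Delta+\eta(\Delta+8)}{2\sqrt\eta}\le\frac{\Delta+4\eta}{\sqrt\eta}.\qedhere
\]
\end{proof}

The next theorem is \cite[Thms.~3.10 and~C.6]{source} in the quantum setting.

\begin{thm}\label{thm:positive}
If $\mat A$ is entrywise positive, the running times in Theorem~\ref{thm:scaling} improve to $\Ot(n^{1.5}/\eps^{1.5})$ for relative entropy and $\Ot(n^{1.5}/\eps^3)$ for $\ell_1$-error.
\end{thm}
\begin{proof}
Put $\alpha=\eta^{3/2}/(12R)$, and let $N$ be the least power of two with $N\ge\alpha^{-1}\ln(1/\eta)$. We claim that $2N$ iterations suffice to obtain \eqref{eq:good} with $C=540$ and probability at least $4/5$. If $T\le2N$, this follows from Proposition~\ref{prp:walk}. Otherwise we draw $\tau$ uniformly from $\{N,\dots,2N-1\}$ instead, and argue as follows.

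Let $G_t$ be the event that all marginals lie in $[e^{-R},e^R]$ at times $0,\dots,t$. Define
\[
g_t=\Exp\bigl[(f(\vec z^{(t)})-f^*)\mathbf 1_{G_t}\bigr],\qquad \delta_t=\Exp[\Delta_t\mathbf 1_{G_t}].
\]
We have $f\ge f^*$ and $G_{t+1}\subseteq G_t$, and $G_t$ is determined at time $t$. So Lemma~\ref{lem:step}, followed by Lemma~\ref{lem:adaptive}, gives
\begin{equation}\label{eq:rec}
g_{t+1}\le g_t-\frac\eta2\delta_t+12\eta^2\le(1-\alpha)g_t+14\eta^2.
\end{equation}
By Lemma~\ref{lem:gap}, $g_0\le L$. Since $(1-\alpha)^N\le\eta$ and $\eta L\le12R\sqrt\eta=\eta^2/\alpha$, we get
\[
g_N\le\eta L+14\eta^2/\alpha\le15\eta^2/\alpha\le15\eta^2N.
\]
Summing the first inequality of \eqref{eq:rec} over $N\le t<2N$ now yields
\[
\Exp[\Delta_\tau\mathbf 1_{G_\tau}]=\frac1N\sum_{t=N}^{2N-1}\delta_t\le\frac{2}{\eta N}\bigl(g_N+12\eta^2N\bigr)\le54\eta.
\]
By Markov's inequality and Lemma~\ref{lem:marginals}, with probability at least $4/5$ both $G_\tau$ and $\Delta_\tau\le540\eta$ hold. The claim then follows from Lemma~\ref{lem:dist}(iii).

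By Proposition~\ref{prp:coins} with $m=n^2$, the running time is $\Ot(Nn^{1.5})=\Ot(n^{1.5}/\eta^{1.5})$ and the success probability is at least $7/10$. It remains to choose $\eta$ as in the proof of Theorem~\ref{thm:scaling}, with $C=540$.
\end{proof}

\end{document}
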